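# The Price of Myopia in Conversational Recommendation: Nearly Tight Bounds for Exact EVOI under Gaussian Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical way to choose a question in a conversational recommender is to maximize the *expected value of information* (EVOI), a rule also known as the *knowledge gradient*. The rule looks only one step ahead. We determine the worst-case cost of this myopia up to logarithmic factors. Our model has linear rewards, Gaussian noise, and any correlated Gaussian prior under which no item or key term has variance above the noise variance.

With $N$ items, exact EVOI comes within $\epsilon$ of the best adaptive interview of length $m$ after $N^2m\operatorname{polylog}(Nm/\epsilon)$ questions, whatever the dimension and the key terms. The factor $N^2$ is necessary even in dimension two. Suppose also that one question is asked per round, recommendations are greedy, and the items lie in the symmetric convex hull of the key terms. For large horizons $T$, the worst-case Bayesian regret is then $\widetilde\Theta(N\sqrt T)$ for a fixed arm set and $\widetilde\Theta(N^2\sqrt T)$ for adaptively chosen subsets of the catalogue. These lower bounds persist under any fixed depth of look-ahead. The upper bounds need no submodularity, perturbation or forced exploration.

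## CCS Concepts

• **Information systems** → **Recommender systems**; • **Theory of computation** → **Online learning theory**.

## Keywords

Preference Elicitation, Value of Information, Knowledge Gradient, Conversational Bandits

## 1 Introduction

A recommender that knows little about a new user can learn faster by asking questions. The Bayesian prescription is to ask the question whose answer is expected to improve the recommendation most [1]. This EVOI rule is standard in preference elicitation [2] and in simulation optimization [3–5].

The rule is optimal when exactly one question remains, but much less is known about using it repeatedly. The paper that prompted this work [6] identifies the absence of long-run guarantees as a main weakness of EVOI. Its authors replace EVOI by a gradient-based surrogate and randomly perturb the key terms. Their regret analysis draws its exploration from the perturbations, so it leaves the underlying question open: *how well does EVOI itself perform over a long conversation, compared with a policy that plans the whole conversation?*

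Greedy methods are usually analyzed by showing that each step gains a fixed share of what an optimal plan would gain. That argument fails here. One noisy answer rarely changes the recommendation, so every question can have exponentially small EVOI while much remains to be learned. The choice is then decided by near ties between items, including ties that hardly matter to the user.

We show that near ties can delay EVOI, and we determine for how long. All results assume Gaussian beliefs and noise, with prior variances at most the noise variance. Our contributions are as follows.

- **Comparison with the optimal interview.** On every such instance with $N$ items, exact EVOI matches the optimal adaptive policy, up to an additive $\epsilon$, with $\widetilde O(N^2)$ times as many questions (Theorem 1).
- **Cumulative regret.** When the key terms cover the items in the sense of Assumption 2, EVOI with greedy recommendations has Bayesian regret $\widetilde O(N\sqrt T)$ for a fixed arm set and $\widetilde O(N^2\sqrt T)$ for changing arm sets (Theorem 2). We also bound the regret for every fixed preference vector in the unit ball (Theorem 3).
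- **Matching lower bounds.** The Bayesian bounds are tight in $N$ and the horizon up to logarithmic factors, already in dimension two (Theorem 4). With $O(\sqrt T)$ items the regret can be $\Omega(T/\sqrt{\log T})$. Thus EVOI has no guarantee of the form $\operatorname{poly}(d,\log N)\sqrt T$.

## 2 Related Work

The first relevant line of research concerns the *value of information*. Gupta and Miescke [3] introduced the one-step rule for independent normal beliefs. Frazier, Powell and Dayanik proved its consistency for independent [4] and correlated [5] beliefs, and Bect et al. [7] did so for Gaussian processes. Ryzhov [8] derived asymptotic sampling ratios.

The closest finite-time results are those of Wang and Powell [9], who assume that the value of information is submodular, and of Li and Gao [10], who give instance-dependent bounds for independent beliefs. Submodularity fails in general [11, 12], which has motivated surrogate objectives [13]. Examples in which the knowledge gradient explores poorly appear in [14]. Our lower bound builds on the known fact that a single noisy measurement can be almost worthless when many are valuable [12]. We know of no earlier polynomial rate for the unmodified rule that holds uniformly over correlated Gaussian priors of bounded variance.

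The second line concerns *conversational bandits*, introduced by Zhang et al. [15]. Later algorithms explore through a spanner of the key terms [16] or through smoothed key terms [6, 17]. Their analyses lower-bound the smallest eigenvalue of the design matrix. EVOI may ignore a direction for a long time, so we need a different argument.

Our proof adapts the idea behind Tanaka's formula [18]: a convex function of a martingale measures the time the martingale spends near a point.

## 3 Background and Problem Formulation

Throughout, $Z$ is standard normal, $\phi$ is its density, and $g(z)=\mathbb E(Z-z)^+$. The letters $C$ and $c$ denote positive absolute constants whose values may change.

### 3.1 Conversational Bandits

The catalogue $\mathcal A$ has $N\ge2$ items. Item $a$ has mean reward $f(a)=o_a+x_a^\top\theta$, where the offset $o_a$ and the feature $x_a\in\mathbb R^d$ are known. Each key term $k$ in a finite set $\mathcal K$ has a known feature $x_k$. Asking about $k$ returns $x_k^\top\theta$, and recommending $a$ returns $f(a)$, each with independent $\mathcal N(0,1)$ noise.

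In round $t$, the learner sees a nonempty set $\mathcal A_t\subseteq\mathcal A$, asks one question, recommends $a_t\in\mathcal A_t$, and observes the reward. Its regret is
$$R(T)=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}f(a)-f(a_t)\Big).$$
Arm sets are *fixed* if $\mathcal A_t=\mathcal A$ always. They are *changing* if an adversary chooses them from the past observations. We write
$$G=N\ \text{ for fixed arm sets},\qquad G=N^2\ \text{ for changing arm sets}.$$

### 3.2 Bayesian Preference Elicitation

Let $\theta\sim\mathcal N(\mu_0,\Sigma_0)$, where $\Sigma_0$ may be singular. The Bayesian regret is $\mathrm{BR}(T)=\mathbb E R(T)$, and $\mathrm{BR}^*(T)$ is its infimum over all policies.

An *interview* asks $n$ questions, observes no rewards, and then selects one item $\hat a\in\mathcal A$. Its simple regret is $\mathrm{SR}_n=\mathbb E[\max_af(a)-f(\hat a)]$, and $\mathrm{SR}^*_n$ is the infimum over all adaptive interviews.

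**Assumption 1** (Bounded variance). $x^\top\Sigma_0x\le1$ for the feature $x$ of every item and every key term.

This holds, for example, for unit features and $\Sigma_0\preceq I$.

**Assumption 2** (Coverage). For some $\beta\ge1$, every item feature lies in $\mathcal X_\beta=\beta\operatorname{conv}\{\pm x_k:k\in\mathcal K\}$.

This holds for some $\beta$ whenever the key terms span the item features. One can take $\beta=1$ when items can be queried directly, as in [5].

We index observations of either kind by steps $i=0,1,\dots$. Given the history $\mathcal F_i$ before step $i$, the posterior is $\mathcal N(\mu_i,\Sigma_i)$, and we put $\hat f_i(a)=o_a+x_a^\top\mu_i$. Define
$$v_i(x)=\frac{\Sigma_ix}{\sqrt{1+x^\top\Sigma_ix}}.$$
If step $i$ observes the feature $x_i$, and $v_i=v_i(x_i)$, then
$$\mu_{i+1}=\mu_i+Z_iv_i,\qquad \Sigma_{i+1}=\Sigma_i-v_iv_i^\top, \tag{1}$$
where $Z_i$ is standard normal given $\mathcal F_i$. Every posterior inherits Assumption 1.

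### 3.3 Expected Value of Information

With both maxima taken over the current arm set,
$$\mathrm{EVOI}_i(k)=\mathbb E_Z\max_a\big(\hat f_i(a)+Z\,x_a^\top v_i(x_k)\big)-\max_a\hat f_i(a).$$
We call an item attaining the second maximum the *incumbent*. Let
$$\mathrm{EVOI}_i^*=\max_k\mathrm{EVOI}_i(k),\qquad \ell_i=\log\big(4/\mathrm{EVOI}^*_i\big),$$
with $\ell_i=\infty$ when $\mathrm{EVOI}_i^*=0$.

## 4 Key Techniques

### 4.1 Witnesses of Near Ties

**Definition 1** (Reach). The reach of $u\in\mathbb R^d$ at step $i$ is $\rho_i(u)=\max_k|u^\top v_i(x_k)|$. Its running minimum is $\bar\rho_i(u)=\min_{j\le i}\rho_j(u)$.

For $u=x_b-x_a$, the reach is the largest standard deviation by which one question can move the gap between $a$ and $b$. Lemma 1 shows that $n$ adaptive questions can move this gap by only about $\sqrt n$ reaches.

Lemma 2 attaches a *witness* $b$ to each question that EVOI selects. The witness would become the best item after an answer $O(\sqrt{\ell_i})$ standard deviations from its mean. Moreover, the selected question moves the gap between the witness and the incumbent by a constant fraction of its reach. EVOI therefore disturbs the near tie that attracted it.

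### 4.2 Counting Near Ties

For each item $b$, we track how far it trails its rivals, measuring each gap in units of its own running minimum reach. A convex function of this distance gains $\Omega(\ell_i^{-1/2})$ in expectation whenever $b$ is the witness. Once the distance exceeds about $\sqrt n$, it is unlikely to become small again. Over $n$ questions this gives
$$\mathbb E\sum_i\ell_i^{-1/2}=\widetilde O(N\sqrt n),$$
which is Lemma 3. Hence the largest EVOI soon becomes exponentially small. By Lemma 4, no adaptive plan of moderate length can then gain much either.

## 5 Algorithm Design

We analyze the classical rule without modification. Its scores can be computed exactly by the method of [5], and ties may be broken arbitrarily.

**Algorithm 1: Exact EVOI.** In each round $t$:

1. Receive the arm set $\mathcal A_t$.
2. Ask a key term of largest EVOI and update by (1).
3. Recommend an item of $\mathcal A_t$ with largest posterior mean.
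4. Observe its reward and update by (1).

The EVOI interview repeats Line 2 and then selects an item with largest posterior mean.

The lower bounds also cover *$h$-step EVOI*. In Line 2, this rule finds an adaptive plan of $h$ questions that maximizes the expected best posterior mean in the current arm set. It asks the first question of that plan. Exact EVOI is the case $h=1$.

## 6 Theoretical Analysis

Theorems 1–3 are proved in Appendix B and Theorem 4 in Appendix C. We assume $n,T\ge2$.

**Theorem 1** (Price of myopia). *Under Assumption 1, the EVOI interview satisfies the following.*

*(a) For every $m\ge1$ and $\epsilon\in(0,1)$,*
$$n\ge CN^2m\log^5(Nm/\epsilon)\quad\Longrightarrow\quad \mathrm{SR}_n\le \mathrm{SR}_m^*+\epsilon .$$

*(b) If Assumption 2 also holds, then $\mathrm{SR}_n\le C\beta N\log^{5/2}(Nn)/\sqrt n$.*

**Theorem 2** (Bayesian regret). *Under Assumptions 1 and 2, Algorithm 1 satisfies the following.*

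*(a) $\mathrm{BR}(T)\le C\beta^2G\sqrt T\log^{5/2}(\beta NT)$.*

*(b) For fixed arm sets and every $\epsilon\in(0,1)$,*
$$\mathrm{BR}(T)\le C\beta^4N^2\log^5(\beta NT/\epsilon)\,\mathrm{BR}^*(T)+\epsilon.$$

**Theorem 3** (Regret for a fixed user). *Suppose that offsets are zero, all features have norm at most one, and Assumption 2 holds. Run Algorithm 1 with the prior $\mathcal N(0,I)$. For every fixed $\theta^*$ with $\|\theta^*\|\le1$,*
$$\mathbb E_{\theta^*}R(T)\le C\beta^2G\,d^{3/2}\sqrt T\log^3(\beta T).$$

**Theorem 4** (Lower bounds). *Let $N\ge5$ and $h\ge1$. Each bound below holds for $h$-step EVOI on some instance with at most $N$ items, $d=2$ and two key terms that satisfies Assumptions 1 and 2 with $\beta=1$.*

*(a) For $n\ge\max\{C,h\}$,*
$$\mathrm{SR}_n\ge c\min\Big\{\frac N{\sqrt n},\frac1{\sqrt{h\log n}}\Big\},\qquad \mathrm{BR}(n)\ge c\min\Big\{G\sqrt n,\frac n{\sqrt{h\log n}}\Big\}.$$

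*(b) If $m\ge Ch\log(Nm)$ and $n=\lfloor cN^2m\rfloor$, then $\mathrm{SR}_n\ge\mathrm{SR}_m^*+1/\sqrt m$.*

*(c) For $h=1$, $N\ge C$, $T=\lceil N^2\log N\rceil$ and fixed arm sets,*
$$\mathrm{BR}(T)\ge \frac{cN^2}{\log N}\big(\mathrm{BR}^*(T)+1\big).$$

**Table 1: Worst-case performance of exact EVOI, with $\beta=1$.** The regret lower bounds in the two middle rows need $T\ge G^2\log T$.

| Quantity | Upper bound | Lower bound |
|---|---|---|
| Questions to match the best $m$-question interview | $\widetilde O(N^2m)$ | $\Omega(N^2m)$ |
| Bayesian regret, fixed arm sets | $\widetilde O(N\sqrt T)$ | $\Omega(N\sqrt T)$ |
| Bayesian regret, changing arm sets | $\widetilde O(N^2\sqrt T)$ | $\Omega(N^2\sqrt T)$ |
| Ratio to optimal Bayesian regret, fixed arm sets | $\widetilde O(N^2)$ | $\Omega(N^2/\log N)$ |

Theorems 1(a) and 2(b) compare EVOI with the optimum on the same instance. For example, whenever the optimal regret on a fixed catalogue is polylogarithmic in $T$, so is the regret of EVOI. The dependence on $N$, however, is a real weakness. Thompson sampling has Bayesian regret $\widetilde O(d\sqrt T)$ without asking any questions [19].

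## 7 Evaluation on a Hard Instance

We report no experiments. This section describes the instances behind Theorem 4. Given $n$, $h$ and an integer $1\le M\le\sqrt n$, put
$$p=50\big(n/M^2+h\log n\big),\qquad \omega=\frac2{M\sqrt n}.$$
The coordinates $\theta_1\sim\mathcal N(0,1/p)$ and $\theta_2\sim\mathcal N(0,1/n)$ are independent. The key terms are the coordinate vectors $e_1$ and $e_2$. One *risky item*, which is always offered, has reward $\theta_1-2/\sqrt p$. All other items are *decoys*.

**Fixed arm sets.** For integers $|j|\le M$, decoy $j$ has reward $(j\theta_2-j^2\omega/2)/n$. Consecutive decoys tie at $\theta_2=(j+\frac12)\omega$. There are $2M+2$ items.

**Changing arm sets.** Let $M=J^2$. There are flat decoys with rewards $jJ\omega/n$ for $|j|\le J$, and sloped decoys with rewards $(\theta_2-j'\omega)/n$ for $0\le j'<J$. The pair $(j,j')$ ties at $\theta_2=(jJ+j')\omega$. In each round, the adversary offers the pair whose tie is nearest to the posterior mean of $\theta_2$. There are $3J+2$ items.

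The decoys are nearly identical, so a good policy asks about $\theta_1$. But some pair of decoys is almost tied for as long as the posterior mean of $\theta_2$ stays among the ties. EVOI keeps asking about $\theta_2$ until this random walk leaves, which takes time quadratic in the number of ties.

## 8 Conclusion

For Gaussian beliefs of bounded variance, the price of myopia in EVOI is a factor $\widetilde\Theta(N^2)$ in the number of questions. The rule is therefore reliable on small catalogues, while near-duplicate items can make its regret almost linear on large ones.

We have not determined the exact logarithmic factors, the dependence on $\beta$, or the dependence on $d$ in Theorem 3. Our proofs use Gaussian answers and do not cover yes/no responses.

## References

[1] R. Howard. Information value theory. *IEEE Trans. Systems Science and Cybernetics*, 1966.

[2] P. Viappiani and C. Boutilier. Optimal Bayesian recommendation sets and myopically optimal choice query sets. *NeurIPS*, 2010.

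[3] S. Gupta and K. Miescke. Bayesian look ahead one-stage sampling allocations for selection of the best population. *J. Statistical Planning and Inference*, 1996.

[4] P. Frazier, W. Powell and S. Dayanik. A knowledge-gradient policy for sequential information collection. *SIAM J. Control and Optimization*, 2008.

[5] P. Frazier, W. Powell and S. Dayanik. The knowledge-gradient policy for correlated normal beliefs. *INFORMS J. Computing*, 2009.

[6] Towards efficient conversational recommendations: Expected value of information meets bandit learning. *WWW*, 2025.

[7] J. Bect, F. Bachoc and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 2019.

[8] I. Ryzhov. On the convergence rates of expected improvement methods. *Operations Research*, 2016.

[9] Y. Wang and W. Powell. Finite-time analysis for the knowledge-gradient policy. *SIAM J. Control and Optimization*, 2018.

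[10] Y. Li and S. Gao. On the finite-time performance of the knowledge gradient algorithm. *ICML*, 2022.

[11] A. Krause and C. Guestrin. Optimal value of information in graphical models. *JAIR*, 2009.

[12] P. Frazier and W. Powell. Paradoxes in learning and the marginal value of information. *Decision Analysis*, 2010.

[13] Y. Chen, S. Javdani, A. Karbasi, J. Bagnell, S. Srinivasa and A. Krause. Submodular surrogates for value of information. *AAAI*, 2015.

[14] D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 2018.

[15] X. Zhang, H. Xie, H. Li and J. Lui. Conversational contextual bandit: Algorithm and application. *WWW*, 2020.

[16] Z. Wang, X. Liu, S. Li and J. Lui. Efficient explorative key-term selection strategies for conversational contextual bandits. *AAAI*, 2023.

[17] Leveraging the power of conversations: Optimal key term selection in conversational contextual bandits. arXiv:2505.21393, 2025.

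[18] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 1999.

[19] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.

[20] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

## A Technical Lemmas for Exact EVOI

Assumption 1 holds throughout. When the step is clear, we omit its index and write $a$ for the incumbent. For an offered item $b$, we then put
$$\Delta_b=\hat f(a)-\hat f(b),\qquad \rho_b=\rho(x_b-x_a),\qquad \sigma_b^2=(x_b-x_a)^\top\Sigma(x_b-x_a).$$
Note that $\rho_b\le\sigma_b\le2$.

Suppose $\rho_b>0$. Take the key term attaining $\rho_b$, and keep only $a$ and $b$ in the maximum defining its EVOI. Lemma 7 gives
$$\mathrm{EVOI}^*\ge\rho_b\,g(\Delta_b/\rho_b)\ge\tfrac16\rho_b\,e^{-\Delta_b^2/\rho_b^2}. \tag{2}$$

**Lemma 1** (Motion of a gap). *Consider an adaptive run of at most $n\ge1$ observations with features in $\mathcal X_\beta$, and put $\Lambda=\beta\sqrt{2n}$. For every $u$ and $i$, surely,*
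$$\sum_{j\ge i}(u^\top v_j)^2\le\Lambda^2\bar\rho_i(u)^2. \tag{3}$$
*If $\rho_0(u)>0$, then $\bar\rho_i(u)>0$ throughout the run, and*
$$\sum_i\frac{(u^\top v_i)^2}{\bar\rho_i(u)^2}\le C\Lambda^2\log\Lambda. \tag{4}$$

*Proof.* Let $\pi_i=\max_k|x_k^\top\Sigma_iu|$, so that $\rho_i(u)\le\pi_i\le\sqrt2\rho_i(u)$. Put $B=\Sigma_i^{1/2}\big(\sum_{j\ge i}x_jx_j^\top\big)\Sigma_i^{1/2}$. The final covariance is $\Sigma_i^{1/2}(I+B)^{-1}\Sigma_i^{1/2}$. By (1) and $I-(I+B)^{-1}\preceq B$,
$$\sum_{j\ge i}(u^\top v_j)^2\le\sum_{j\ge i}(x_j^\top\Sigma_iu)^2\le n\beta^2\pi_i^2\le\Lambda^2\rho_i(u)^2.$$
Applying this at the step that attains $\bar\rho_i(u)$ proves (3).

Next, the posterior formula gives $\Sigma_0u=\Sigma_iu+\sum_{j<i}\Sigma_0x_jx_j^\top\Sigma_iu$. Since $|x_k^\top\Sigma_0x_j|\le\beta$ and $|x_j^\top\Sigma_iu|\le\beta\pi_i$, we have $\pi_0\le(1+n\beta^2)\pi_i$. Hence
$$\rho_0(u)/(2\Lambda^2)\le\bar\rho_i(u)\le\rho_0(u).$$
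Split this range into $O(\log\Lambda)$ dyadic intervals. For each interval, apply (3) at the first step at which $\bar\rho_i(u)$ lies in it. The steps belonging to that interval contribute at most $4\Lambda^2$ to (4). ∎

**Lemma 2** (Witness). *Suppose $\mathrm{EVOI}^*>0$, and let $v=v(x_k)$ for a maximizing key term $k$. After replacing $v$ by $-v$ if necessary, there are an offered item $b$ and a number $\lambda$ such that, with $q=(x_b-x_a)^\top v$:*

1. *$b$ is a best offered item for the preference vector $\mu+\lambda v$;*
2. *$q>0$ and $\Delta_b=(\lambda-2/\lambda)q$;*
3. *$\sqrt2\le\lambda\le2\sqrt\ell$;*
4. *$q\ge\rho_b/12$.*

*Proof.* Let $U(\xi)=\max_b\big(\xi(x_b-x_a)^\top v-\Delta_b\big)$. Then $U\ge0$, $U(0)=0$ and $\mathrm{EVOI}^*=\mathbb E\,U(Z)$. The function $U(\xi)e^{-\xi^2/4}$ attains a positive maximum at some $\lambda\ne0$, and we choose the sign of $v$ so that $\lambda>0$. Let $b$ attain $U(\lambda)$. This gives property 1 and $q>0$.

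The smooth function $(\xi q-\Delta_b)e^{-\xi^2/4}$ is also maximized at $\lambda$. Its derivative vanishes there, so $\lambda q-\Delta_b=2q/\lambda$. This gives property 2, and $\Delta_b\ge0$ then forces $\lambda\ge\sqrt2$. Since $\mathbb Ee^{Z^2/4}=\sqrt2$,
$$\mathrm{EVOI}^*\le\sqrt2\,U(\lambda)e^{-\lambda^2/4}\le2q\,e^{-\lambda^2/4}. \tag{5}$$
As $q\le2$, property 3 follows.

Property 4 is immediate if $q>\rho_b/2$. Otherwise $\Delta_b/\rho_b\le\lambda/2$, so (2) gives $\mathrm{EVOI}^*\ge\frac16\rho_be^{-\lambda^2/4}$. Comparing with (5) proves it. ∎

**Lemma 3** (Counting near ties). *Consider a run of at most $n\ge2$ observations with features in $\mathcal X_\beta$. Let $\mathcal I$ be a prescribed set of steps at which the run asks a key term of largest EVOI. Then*
$$\mathbb E\sum_{i\in\mathcal I}\ell_i^{-1/2}\le C\beta G\sqrt n\log^{3/2}(\beta n).$$
*The bound also holds conditionally for a run started from any posterior.*

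*Proof.* Discard the steps with $\mathrm{EVOI}_i^*=0$. At each remaining step of $\mathcal I$, Lemma 2 supplies a witness and a number $\lambda_i$ with $\ell_i^{-1/2}\le2/\lambda_i$. It suffices to bound $\mathbb E\sum1/\lambda_i$. Put $\Lambda=\beta\sqrt{2n}$.

*Step 1: groups and potentials.* Call $a'$ a rival of $b$ if $\rho_0(x_{a'}-x_b)>0$. By (3) and $q>0$, the incumbent is always a rival of the witness.

A group is a pair $(b,\mathcal C)$, where $\mathcal C$ is a nonempty set of rivals of $b$. For fixed arm sets, we let $\mathcal C$ contain all rivals of $b$. For changing arm sets, we use one group for each single rival. There are at most $G$ groups. Charge each step to the group in which $b$ is the witness and $\mathcal C$ contains the incumbent. In both cases, every item of $\mathcal C$ is offered at that step.

For one group, define
$$F_i(\xi)=\max_{a'\in\mathcal C}\frac{\hat f_i(a')-\hat f_i(b)+\xi\,(x_{a'}-x_b)^\top v_i}{\bar\rho_i(x_{a'}-x_b)},\qquad F_i=F_i(0).$$
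By (3), every line in this maximum has absolute slope at most $\Lambda$.

Let $\psi(y)=(1+y)\log(1+y)-y$ for $y\ge0$, and $\psi(y)=0$ for $y<0$. This function is convex and nondecreasing. Shrinking a denominator can only increase a positive ratio, so
$$\psi(F_{i+1})\ge\psi(F_i(Z_i)). \tag{6}$$
By Jensen's inequality, $D_i=\mathbb E[\psi(F_i(Z_i))\mid\mathcal F_i]-\psi(F_i)$ is nonnegative at every step.

*Step 2: a charged step has $D_i\ge10^{-6}/\lambda_i$.* Write $y=F_i$ and $\lambda=\lambda_i$. Let $s_i$ be the absolute slope of a line attaining $F_i$ at $\xi=0$. By property 1 of Lemma 2, this line is nonpositive at $\lambda$ or at $-\lambda$. Properties 2 and 4 bound the value of the incumbent's line at $0$. Together they give
$$s_i\ge y/\lambda,\qquad y\ge(\lambda-2/\lambda)/12\ge0. \tag{7}$$

If $y\ge\lambda/100$, then $1+2y\le102y$, and Lemma 9 gives
$$D_i\ge\frac{(y/\lambda)^2}{13(1+2y)}\ge\frac{y}{1326\lambda^2}\ge\frac{10^{-6}}\lambda.$$

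If $y<\lambda/100$, then (7) forces $\lambda<2$. Hence $\psi(y)\le y^2/2\le1/5000$. The incumbent's line is nonnegative at $0$ and has absolute slope at least $1/12$. By Lemma 9, $\mathbb E[\psi(F_i(Z_i))\mid\mathcal F_i]\ge1/2028$. Thus $D_i\ge10^{-4}$.

*Step 3: charges before escape.* Put $H=4\Lambda\sqrt{\log\Lambda}$. Let $\tau$ be the first step with $F_i\ge H$, or the end of the run if there is none. Telescoping with (6) gives
$$\mathbb E\sum_{i<\tau}D_i\le\mathbb E\,\psi\big(H+\Lambda\max_i|Z_i|\big).$$
Let $W=H/\Lambda+\max_i|Z_i|$. Then $\mathbb EW^2\le C\log\Lambda$, and
$$\psi(\Lambda W)\le\Lambda W\log(1+\Lambda W)\le\Lambda W(\log\Lambda+W).$$
By Step 2, the charges to this group before $\tau$ contribute at most $C\Lambda\log^{3/2}\Lambda$ in expectation.

*Step 4: charges after escape.* Suppose that $F_\tau\ge H$, and let $a'$ attain $F_\tau$. By (3) and Lemma 8, the gap $\hat f(a')-\hat f(b)$ later falls by $\frac H2\bar\rho_\tau(x_{a'}-x_b)$ with probability at most $e^{-H^2/(8\Lambda^2)}\le1/n$. Since $\sum1/\lambda_i\le n$, this event contributes at most $1$ per group in expectation.

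Outside this event, $F_i\ge H/2$ for all $i\ge\tau$, because the denominators do not increase. By (7), each later charged step has $1/\lambda_i\le2s_i/H$.

Now sum over such steps in all groups together. Each step is charged once, and $s_i^2$ is a term of (4) for one of at most $N^2$ pairs. The Cauchy–Schwarz inequality bounds the total by
$$\frac2H\sqrt{n\cdot CN^2\Lambda^2\log\Lambda}\le CN\sqrt n.$$

The three contributions add up to at most $CG\Lambda\log^{3/2}\Lambda+G+CN\sqrt n$, as required. The conditional statement follows because every posterior satisfies Assumption 1. ∎

**Lemma 4** (Value of a longer plan). *Let $S=\beta\sqrt{2m}$. Any adaptive plan of at most $m$ observations from $\mathcal X_\beta$ raises the expected best posterior mean by at most $3NS(24e^{-\ell})^{1/(2S^2)}$.*

*Proof.* Let $\hat f'$ denote the final posterior means. The increase is at most $\sum_b\mathbb E(\hat f'(b)-\hat f'(a))^+$. By (3), items with $\rho_b=0$ contribute nothing. Put $\alpha=1/(2S^2)$. By (3) and Lemma 8, each other term is at most
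$$\sqrt{\pi/2}\;S\rho_b\,e^{-\alpha\Delta_b^2/\rho_b^2}=\sqrt{\pi/2}\;S\rho_b^{1-\alpha}\big(\rho_be^{-\Delta_b^2/\rho_b^2}\big)^\alpha.$$
By (2) and $\rho_b\le2$, this is at most $3S(6\,\mathrm{EVOI}^*)^\alpha=3S(24e^{-\ell})^\alpha$. ∎

**Lemma 5** (Plausible items). *Under Assumption 2, if $w\ge1$ and an offered item $b$ has $\Delta_b\le w\sigma_b$, then $\sigma_b\le9\beta w\,\ell^{-1/2}$.*

*Proof.* Assume $\sigma_b>0$. Since $x_b-x_a\in\mathcal X_{2\beta}$,
$$\sigma_b^2\le2\beta\max_k|x_k^\top\Sigma(x_b-x_a)|\le3\beta\rho_b.$$
Substituting into (2) and using $\log y\le y$ gives
$$\ell\le\log\frac{72\beta}{\sigma_b^2}+\frac{9\beta^2w^2}{\sigma_b^2}\le\frac{81\beta^2w^2}{\sigma_b^2}.\qquad∎$$

## B Regret Analysis of Algorithm 1

Let $r_i=\mathbb E[\max_bf(b)\mid\mathcal F_i]-\max_b\hat f_i(b)$ be the posterior regret of the incumbent. While the arm set is unchanged, $r_i$ is a martingale minus a submartingale, hence a supermartingale. Assumption 1 gives $0\le r_i\le\sqrt{2\log N}\le N$.

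**Lemma 6** (Catching up). *Fix the arm set and $\epsilon\in(0,1)$. Suppose that some policy makes at most $m$ observations from $\mathcal X_\beta$ and then selects an item with expected regret $O$. Run exact EVOI, allowing one further observation from $\mathcal X_\beta$ after each question. After*
$$n\ge C\beta^4N^2m\log^5(\beta Nm/\epsilon)$$
*questions, the incumbent has expected regret at most $O+\epsilon$.*

*Proof.* Put $S=\beta\sqrt{2m}$ and $L=\log24+2S^2\log(6NS/\epsilon)$. Let $\tau$ be the first question step with $\ell_\tau\ge L$. At that step, the bound of Lemma 4 is at most $\epsilon/2$.

Divide the questions into blocks of length $n_0=\lceil C_1\beta^2N^2L\log^3(\beta NL)\rceil$. If $\ell_i<L$ throughout a block, the sum of $\ell_i^{-1/2}$ over that block exceeds $n_0/\sqrt L$. For a large absolute constant $C_1$, Lemma 3 and Markov's inequality bound the conditional probability of this event by $1/2$.

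Our choice of $n$ provides at least $\log_2(2N/\epsilon)$ full blocks. So $\tau$ occurs among the first $n$ questions except with probability $\epsilon/(2N)$. Since $r_i\le N$, the exceptional event contributes at most $\epsilon/2$.

At step $\tau$, imagine running the comparison policy from its beginning, with fresh noise and ignoring the earlier data. Call its output $\hat a$. By Lemma 4,
$$r_\tau\le\mathbb E\big[\max_bf(b)-f(\hat a)\,\big|\,\mathcal F_\tau\big]+\epsilon/2.$$
The pair $(\theta,\hat a)$ has the same law as in an ordinary run of that policy, and its regret is nonnegative. The first term therefore contributes at most $O$ in expectation. Optional stopping for $r_i$ completes the proof. ∎

We also need a bound for a single step. Let $w=\sqrt{2\log(NT)}$. Under the posterior, $f(b)-f(a)\sim\mathcal N(-\Delta_b,\sigma_b^2)$. Under Assumption 2, Lemmas 5 and 7 give
$$r_i\le\max_b(w\sigma_b-\Delta_b)^++\sum_b\sigma_b\,g(w)\le18\beta\log(NT)\,\ell_i^{-1/2}+\frac1T. \tag{8}$$

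**Proof of Theorem 1.** An interview observes only key terms, so Lemmas 3 and 6 apply with $\beta=1$. Part (a) follows from Lemma 6 by taking the infimum over comparison policies.

For (b), sum (8) over the $n$ questions with $T=n$, and apply Lemma 3. Since $\mathbb Er_i$ is nonincreasing, $\mathrm{SR}_n$ is at most $1/n$ times the expected sum. ∎

**Proof of Theorem 2.** The expected regret of a round is at most $\mathbb Er_i$, where $i$ is its question step. Summing (8) and applying Lemma 3 with $n=2T$ proves (a).

For (b), fix any policy and let $O_j$ be its expected regret in round $j$. It makes at most $2j$ observations before that recommendation. Put $K=\lceil C\beta^4N^2\log^5(\beta NT/\epsilon)\rceil$. By Lemma 6, Algorithm 1 has expected regret at most $O_j+\epsilon/T$ in each round $t$ with $Kj\le t<K(j+1)$ and $j\ge1$.

Each round $t<K$ costs at most $r_0$, and we claim that $r_0\le4O_1$. Let $\Phi(\theta)=\max_b(o_b+x_b^\top\theta)$. Assumption 1 gives $v_0v_0^\top\preceq\Sigma_0/2$ for any first question. By convexity,
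$$\mathbb E\Phi(\mu_0+Zv_0)-\Phi(\mu_0)\le\mathbb E\Phi\Big(\mu_0+\frac{\theta-\mu_0}{\sqrt2}\Big)-\Phi(\mu_0)\le\frac{r_0}{\sqrt2}.$$
Thus $O_1\ge(1-1/\sqrt2)r_0\ge r_0/4$. Altogether, $\mathrm{BR}(T)\le5K\sum_{j\le T}O_j+\epsilon$. ∎

**Proof of Theorem 3.** Let $P_\theta$ be the law of the history when the preference vector is $\theta$, keeping the adversary's rule fixed. Let $P$ be the mixture of these laws under the prior. Write $Y=\sum\ell_i^{-1/2}$, summed over the question steps.

Take $Q=\mathcal N(\theta^*,I/(2T))$. Jensen's inequality and the chain rule for relative entropy give
$$\mathrm{KL}(P_{\theta^*}\|P)\le\mathrm{KL}\big(Q\,\|\,\mathcal N(0,I)\big)+\mathbb E_{\theta\sim Q}\mathrm{KL}(P_{\theta^*}\|P_\theta)\le1+\tfrac d2\log(2T).$$
Let $K$ be the ceiling of the right side. If $K>T$, the theorem follows from $R(T)\le2T$. Otherwise, split the rounds into $K$ blocks of length at most $2T/K$.

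Under $P$, Lemma 3 bounds the conditional expectation of the remaining part of $Y$ within any block by
$$B=C\beta G\sqrt{T/K}\log^{3/2}(\beta T).$$
Applying Lemma 10 to each block gives $\mathbb E_Pe^{Y/(2B)}\le2^K$. The Donsker–Varadhan inequality then yields
$$\mathbb E_{\theta^*}Y\le2B\big(\mathrm{KL}(P_{\theta^*}\|P)+K\log2\big)\le4BK. \tag{9}$$

By Lemma 11, with probability at least $1-1/T$, all steps satisfy $\|\mu_i-\theta^*\|_{\Sigma_i^{-1}}\le w$ for some fixed $w$ with $1\le w^2\le Cd\log(2T)$. Work on this event and fix a round. Let $b$ be its best item, and evaluate $a,\Delta,\sigma,\ell$ just before its question.

We have $0\le f(b)-f(a)\le w\sigma_b-\Delta_b$. Lemma 5 therefore gives $f(b)-f(a)\le9\beta w^2\ell^{-1/2}$.

The recommendation $a_t$ is greedy after the question, so $f(a)-f(a_t)\le w\sigma_{a_t}$. Consequently $\Delta_{a_t}\le2w\sigma_{a_t}$, and Lemma 5 gives $f(a)-f(a_t)\le18\beta w^2\ell^{-1/2}$.

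Hence $\mathbb E_{\theta^*}R(T)\le27\beta w^2\,\mathbb E_{\theta^*}Y+2$. Substituting (9) proves the theorem. ∎

## C Analysis of the Hard Instance

**Proof of Theorem 4.** Use the instances of Section 7 with $n\ge\max\{2000,h\}$, which ensures $2/n\le1/\sqrt p$. Both assumptions hold with $\beta=1$. Each observation involves at most one coordinate, so the coordinates remain independent.

Let $\nu$ denote the posterior mean of $\theta_2$. Call a state *trapped* if $\theta_1$ has never been observed and $|\nu|\le2/\sqrt n$. At the start of a round in a trapped state, both constructions have three properties.

- The best offered decoy has posterior mean of absolute value at most $1/\sqrt p$. This remains true after the question if the state is still trapped.
- Some offered decoy has a known reward of at least $-1/\sqrt p$.
- The best decoy mean is a convex piecewise linear function of $\nu$. Its slope jumps by $1/n$ at a point within distance $\omega/2$ of the current $\nu$.

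*In a trapped state, the rule asks $e_2$.* Let $\Gamma_j$ be the expected best decoy mean after $j$ more questions $e_2$. The plan that asks only $e_2$ has value at least $\Gamma_h$.

A plan beginning with $e_1$ asks $e_2$ at most $h-1$ times. By Jensen's inequality, its expected best decoy mean is at most $\Gamma_{h-1}$. It moves the mean of $\theta_1$ by a martingale $X$ with total conditional variance at most $h/p^2$. By the second property and Lemma 8, the risky item adds at most
$$\mathbb E(X-1/\sqrt p)^+\le e^{-p/(2h)}=n^{-25}e^{-25n/(M^2h)}. \tag{10}$$

The current precision $p_2$ of $\theta_2$ lies in $[n,3n]$. After $j$ more questions $e_2$, the change in $\nu$ has variance $s_j^2=1/p_2-1/(p_2+j)$. Therefore
$$s_h^2\ge\frac h{12n^2},\qquad s_h-s_{h-1}\ge\frac1{32n^2}.$$
Every slope change contributes a nonnegative amount to $\Gamma_h-\Gamma_{h-1}$. Keep only the nearest one, at distance $\delta\le1/(M\sqrt n)$. Since $\frac{d}{ds}[s\,g(\delta/s)]=\phi(\delta/s)$,
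$$\Gamma_h-\Gamma_{h-1}\ge\frac1n\int_{s_{h-1}}^{s_h}\phi(\delta/s)\,ds\ge\frac{e^{-24n/(M^2h)}}{200n^3}.$$
The last step integrates over the upper half of the interval, where $s\ge s_h/2$. This bound exceeds (10), so every optimal plan begins with $e_2$.

*Part (a).* In a trapped state, the greedy recommendation is a decoy. So the run stays trapped until $|\nu|$ exceeds $2/\sqrt n$. The martingale $\nu$ has second moment at most $1/n$. By Doob's inequality, the whole run is trapped with probability at least $3/4$.

In a trapped state, the posterior regret is at least $\mathbb E(\theta_1-3/\sqrt p)^+=g(3)/\sqrt p$. Hence
$$\mathrm{SR}_n\ge c/\sqrt p,\qquad\mathrm{BR}(n)\ge cn/\sqrt p. \tag{11}$$
For fixed arm sets, take $M=\min\{\lfloor(N-2)/2\rfloor,\lfloor\sqrt n\rfloor\}$. For changing arm sets, take $J=\min\{\lfloor(N-2)/3\rfloor,\lfloor n^{1/4}\rfloor\}$. This proves (a).

*A comparison policy.* On the fixed instance, always ask $e_1$, and use these answers to choose between the risky item and decoy $0$. Ignoring the other decoys costs at most $M\,\mathbb E|\theta_2|/n\le1/n$.

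After $t$ questions, $\theta_1$ has posterior variance $s^2=1/(p+t)$. If its posterior mean is $z$, the regret between the two items is $s\,g(|z-2/\sqrt p|/s)$. For $t<p$, this is at most $s/\sqrt{2\pi}\le\sqrt p/(p+t)$. For $t\ge p$, the density of $z$ is at most $\sqrt{p/\pi}$, and the regret integrates over $z$ to $s^2/2$. In both cases, the policy has expected regret at most
$$\frac{\sqrt p}{p+t}+\frac1n. \tag{12}$$

*Part (b).* Take $n=\lfloor cN^2m\rfloor$, choosing first $c$ small and then $C$ large. This ensures $n\ge\max\{2000,h,\sqrt m\}$ and makes $p/m$ smaller than any prescribed absolute constant. Then (11) gives $\mathrm{SR}_n\ge3/\sqrt m$, while (12) gives $\mathrm{SR}_m^*\le2/\sqrt m$.

*Part (c).* With $n=T=\lceil N^2\log N\rceil$, we have $p=\Theta(\log N)$. By (11), $\mathrm{BR}(T)\ge cN^2\sqrt{\log N}$. Summing (12) gives $\mathrm{BR}^*(T)+1\le C\log^{3/2}N$. ∎

## D Technical Inequalities

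**Lemma 7.** *For $z\ge0$, we have $e^{-z^2}/6\le g(z)\le\phi(z)$.*

*Proof.* In $g(z)=\int_0^\infty s\,\phi(z+s)\,ds$, use $z^2+s^2\le(z+s)^2\le2z^2+2s^2$. ∎

**Lemma 8.** *Let $X_j=\sum_{i<j}q_iZ_i$, where $q_i$ is $\mathcal F_i$-measurable and $\sum_iq_i^2\le V$ surely. For $y\ge0$,*
$$\Pr\big[\max_jX_j\ge y\big]\le e^{-y^2/(2V)},\qquad\mathbb E(X_j-y)^+\le\sqrt{\pi V/2}\;e^{-y^2/(2V)}.$$

*Proof.* Apply the maximal inequality to the martingale $\exp\big(\eta X_j-\frac{\eta^2}2\sum_{i<j}q_i^2\big)$ with $\eta=y/V$. Integrating the resulting tail bound gives the second claim. ∎

**Lemma 9.** *For the function $\psi$ of Lemma 3 and all $y,s\ge0$,*
$$\mathbb E\psi(y+sZ)-\psi(y)\ge\frac{s^2}{13(1+y+s)}.$$
*The right side is increasing in $s$.*

*Proof.* The remainder $\psi(y+sZ)-\psi(y)-sZ\psi'(y)$ is nonnegative by convexity. Since $\psi''(z)=1/(1+z)$ for $z>0$, it is at least $s^2/(2(1+y+s))$ when $Z\ge1$. Finally, $\Pr[Z\ge1]>2/13$. ∎

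**Lemma 10** (Khas'minskii's lemma). *Let $y_t\ge0$ be a finite adapted sequence with $\mathbb E[\sum_{s\ge t}y_s\mid\mathcal F_t]\le B$ for every $t$. Then $\mathbb E\exp\big(\sum_ty_t/(2B)\big)\le2$.*

*Proof.* We have $(\sum_ty_t)^k\le k!\sum_{t_1\le\dots\le t_k}y_{t_1}\cdots y_{t_k}$. Successive conditioning bounds the expectation by $k!B^k$. Now sum the exponential series. ∎

**Lemma 11** (Theorem 2 of [20]). *Suppose $\mu_0=0$, $\Sigma_0=I$, $\|\theta^*\|\le1$, and the noise is conditionally 1-sub-Gaussian. With probability at least $1-\delta$, for all $i$,*
$$\|\mu_i-\theta^*\|_{\Sigma_i^{-1}}\le1+\sqrt{2\log(1/\delta)+\log\det\Sigma_i^{-1}},$$
*where $\|u\|_A=\sqrt{u^\top Au}$.*
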